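# Experimental Indistinguishability beyond the Worst Case

Claude

*Autonomous unpublished manuscript*

Eberhardt showed that, when there may be unmeasured common causes, independence tests need $n$ experiments in the worst case to find the causal structure among $n$ variables. He conjectured that no other statistical method can avoid intervening on all but one variable. I prove the conjecture and show that, for models with densities, the bound holds against any method and for *every* faithful parameterization of the hard graph. This follows from an exact description, for any set of experiments, of the graphs that can reproduce the true experimental distributions. The description also holds on a set of positive measure for binary variables, and it determines the cost of a typical fully confounded structure: $(1+o(1))\,n/(2\log_2 n)$ experiments.

**1. Introduction.** A causal Bayes net consists of a directed acyclic graph and, for each variable, a mechanism that gives its distribution as a function of its parents (Pearl 2000; Spirtes, Glymour, and Scheines 2000). Two assumptions tie the graph to the data. By the *causal Markov assumption*, d-separated variables are conditionally independent. By *faithfulness*, d-connected observed variables are conditionally dependent. I do not assume causal sufficiency, so the observed variables may have unobserved common causes, or confounders. A model is *fully confounded* if every pair of observed variables has one. The task is to find the directed edges among the $n$ observed variables, which I call the *graph* of the model.

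An experiment selects a set $J$ of observed variables and replaces their mechanisms by independent randomization. Passive observation is the case $J=\emptyset$. Call $j\in J$ a *source* of $w\notin J$ if some directed path from $j$ to $w$ contains no other member of $J$. In a faithful model, $j$ and $w$ are dependent in the experiment exactly when $j$ is a source of $w$. I call this one consequence of faithfulness *weak faithfulness*.

Consider the two structures in figure 1. In both, an experiment on $x$ makes $x$ a source of $y$ and $z$, and an experiment on $y$ makes $y$ a source of $z$. Their sources differ only in the experiment on $x$ and $y$ together.

$$
\begin{array}{ll}
\text{Structure 1:} & x\to y\to z,\quad x\to z\\
\text{Structure 2:} & x\to y\to z,\quad \text{with an unobserved common cause of } x,y,z
\end{array}
$$

Figure 1.

Sources use very little of the data. One could also measure the strength of dependences, compare distributions across experiments, or check inequalities. It is natural to expect that such methods reveal more unless the parameters have been chosen to defeat them. For continuous variables, I will show that no such choice is needed.

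**2. Underdetermination for Every Parameterization.** If the mechanisms are known to be linear, single-variable experiments identify the graph despite confounding (Eberhardt, Hoyer, and Scheines 2010). Without a parametric assumption, the $n$ experiments that each leave out one variable suffice. Eberhardt (2013, app. A) proved that $n$ experiments are also necessary in the worst case, by an argument about independence tests. For three binary variables he further exhibited two faithful models with different graphs and identical distributions under passive observation and all single interventions. He conjectured that such pairs exist for every $n$ and all experiments on at most $n-2$ variables, and he left open how common they are.

Later work has refined the graphical analysis. Kocaoglu, Shanmugam, and Bareinboim (2017) recover the graph with $O(d\log^2 n)$ or $O(\ell+\log n)$ experiments, where $d$ is the degree and $\ell$ is the length of the longest directed path. Addanki et al. (2020) and Xu and Zhang (2025) give worst-case lower bounds for methods based on independence tests. Zhou, Elahi, and Kocaoglu (2025) characterize the structures that imply the same do-calculus invariances. Mazaheri, Zhang, and Uhler (2026), assuming causal sufficiency, describe the classes of graphs left open when one records which variables respond to interventions of bounded size. These lower bounds and equivalences concern particular kinds of test. They do not say whether another graph can reproduce the distributions of a given model.

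The closest result of that kind concerns instrumental variables. Pearl (1995) conjectured that the instrumental model places no constraint on the data when the treatment is continuous. After partial results by Bonet (2001), Gunsilius (2021) proved this. The idea, due to Pearl, is to make the treatment an invertible function of the instrument for each value of the confounder. That settles one three-variable graph in one experiment. Here a single rival must work in many experiments, including those that overwrite the variables carrying its information. It must also be faithful.

To see how this can be done, let structure 1 be any faithful linear Gaussian model. In structure 2, let the confounder supply a list of random keys. Using these keys, $y$ can take a value that has exactly the right distribution and also carries a message saying whether $x$ was set, and to what. The variable $z$ reads the message and behaves as if it had seen $x$. If the experimenter sets $y$, then with probability one the value carries no message. So $z$ detects the intervention and computes from the confounder the value that $x$ takes when left alone. This goes wrong only when $x$ and $y$ are both set.

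The general result is theorem 1 (see app. A). It applies to every model whose mechanisms have densities, including all additive noise models whose errors have densities.

> Fix such a model and any set of experiments. Every acyclic graph with the same sources in those experiments has a confounded parameterization with exactly the same distributions in those experiments. If the true model is weakly faithful, the rival can be made weakly faithful. If the true model is faithful, and is fully confounded or has a complete graph, the rival can be made faithful. In both cases the rival has this property in all $2^n$ experiments, performed or not.

A graph with different sources has no weakly faithful parameterization that fits the data. So in these cases the sources are precisely what the experiments reveal about the graph. Questions about arbitrary statistical methods thereby become combinatorial. Theorem 2 (app. B) gives an edge-by-edge criterion for a set of experiments to identify a graph, and has three further consequences.

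First, suppose the graph is complete, with order $x_1,\dots,x_n$. On *every* faithful parameterization with densities, a correct procedure must perform, for each $i=2,\dots,n$, an experiment that sets $x_1,\dots,x_{i-1}$ and leaves $x_i$ free. This holds for adaptive and randomized procedures that are given entire distributions. It holds even when the true model happens to be linear and unconfounded. For each deterministic procedure there is also an order that wastes its first experiment, so that it needs $n$ experiments on all these parameterizations. This is Eberhardt's bound, freed from the restriction to independence tests and from any special choice of parameters or confounders.

Second, the underdetermination is extensive. All experiments on at most $k$ variables together leave a complete graph in a class of exactly $2^{\binom{n-k}{2}}$ graphs. The case $k=n-2$ is the conjecture. At the other extreme, every model with densities is reproduced under passive observation and all single interventions by a confounded chain.

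Third, the cost remains nearly linear for typical graphs. For all but a vanishing fraction of the graphs compatible with a given order, and for all their faithful, fully confounded parameterizations with densities,

$$(1+o(1))\,\frac{n}{2\log_2 n}$$

experiments are necessary and sufficient. The procedure that attains this bound is not told the order. For these graphs $d$ and $\ell$ are of order $n$, so the upper bounds cited above give nothing below a linear number.

The exact rivals have discontinuous mechanisms and a confounder with infinitely many states. The difficulty does not disappear with these features. Faithful models with a finite confounder and strictly positive densities come arbitrarily close to the faithful rivals in total variation (app. A). And for binary variables, graphs with the same sources are exactly indistinguishable on a set of parameterizations of positive measure (theorem 3, app. C). This proves the conjecture for discrete models too.

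There are limits to these results. For binary variables "positive measure" cannot be replaced by "every." If $y$ is nearly constant and $z$ nearly copies $x$, Pearl's (1995) instrumental inequality refutes structure 2. Also, if full faithfulness is assumed and the true model is neither complete nor fully confounded, conditional independences can reveal more than the sources do. I do not characterize that case. Finally, the rivals use one confounder common to all variables, and I make no claim about model classes that forbid it.

**3. Interventionism.** Woodward (2003) defines direct causation by an experiment that varies the cause while holding fixed all other variables except the effect. One might hope that this demanding experiment only supplies the meaning of the claim, and that smaller experiments can ordinarily establish its truth. For complete graphs with densities they never can. The other $2^n-1$ experiments together leave open whether $x_1$ is a direct cause of $x_n$.

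Eberhardt's objection to the definition used an unfaithful model with an edge that no experiment on the observed variables detects. Here both competing models are faithful, and each of their edges passes Woodward's test. The definition gives a clear verdict on each model, and the verdicts differ.

Nor can the data supply the assumption that would close the gap. Suppose that single interventions return exactly the distributions of a linear Gaussian model on a complete graph. If linearity is assumed, the graph follows. But a faithful confounded chain returns the same distributions. To prefer the linear model may be reasonable, but the preference is an assumption about experiments that were not performed.

## Appendix A

A *model* consists of an acyclic graph $G$ on the set $V$ of observed real variables, finitely many independent parentless unobserved variables with standard Borel ranges, and a Borel probability kernel for each $w\in V$ given its observed and unobserved parents. Write $U$ for the vector of unobserved variables. The model *has densities* if each kernel has a jointly measurable Lebesgue density $p_w(\,\cdot\mid x_{\mathrm{pa}(w)},u)$. Write $\widehat H$ for the graph $H$ with one unobserved parent of all variables added.

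Two models *agree on* $J$ if they give $V\setminus J$ the same distribution for every setting $x_J$. Statements about joint densities and independence in experiment $J$ refer to the distribution on $V$ when the members of $J$ are drawn independently from a fixed, everywhere positive density. Unless experiments are specified, "faithful" and "weakly faithful" refer to all experiments.

Let $\sigma_G(J,w)$ be the set of sources of $w$, with $\sigma_G(J,w)=\{w\}$ for $w\in J$. By acyclicity, the remaining values are determined by

$$\sigma_G(J,w)=\bigcup_{i\in \mathrm{pa}_G(w)}\sigma_G(J,i)\qquad(w\notin J).\tag{1}$$

Moreover, for $w\notin J$,

$$\sigma_G(J,w)\subseteq S\subseteq J\quad\Longrightarrow\quad\sigma_G(S,w)=\sigma_G(J,w).\tag{2}$$

Indeed, a path that avoids $J$ after its first vertex also avoids $S$ there. Conversely, if a path from $j\in S$ to $w$ avoids $S$ after $j$, then its last vertex in $J$ belongs to $\sigma_G(J,w)\subseteq S$, and so is $j$.

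**Theorem 1:** Let $M$ be a model with densities and graph $G$. Let $\mathcal I$ be any set of experiments, and let $H$ be an acyclic graph with the same sources as $G$ in each $J\in\mathcal I$. Then some model $M'$ on $\widehat H$ agrees with $M$ on every $J\in\mathcal I$ and has a joint density in every experiment. Furthermore:

(i) If $M$ is weakly faithful in each $J\in\mathcal I$, then $M'$ can be chosen weakly faithful in all experiments.

(ii) If $M$ is faithful in each $J\in\mathcal I$, and $M$ is fully confounded or $G$ is complete, then $M'$ can be chosen faithful in all experiments.

Conversely, weakly faithful models that agree on $\mathcal I$ have the same sources in each $J\in\mathcal I$.

The proof uses a description of d-connection. For distinct $a,b$ and $Z\subseteq V\setminus\{a,b\}$, put $T=(\{a,b\}\cup Z)\setminus J$. Call the triple $(a,b\mid Z)$ *linked* in experiment $J$ if each of $a,b$ either belongs to $T$ or is a source of a member of $T$.

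**Lemma:** If $a$ and $b$ are d-connected given $Z$ in experiment $J$, the triple is linked. The converse holds if the graph is complete or the model is fully confounded.

**Proof:** Work in the graph with all edges into $J$ removed. If $a\in J$, a connecting path starts as a directed path from $a$. It remains directed until it reaches $b$ or a collider, and the collider is in $Z$ or has a descendant there. So $a$ is a source of a member of $T$. The same argument applies to $b$.

Suppose the triple is linked and the graph is complete. If $a$ and $b$ are no longer adjacent, the later of them is in $J$. It is therefore a source of some $w\in T$ that is later than both. Then $w\in Z$, and $a\to w\leftarrow b$ connects.

Suppose instead that the model is fully confounded. Take shortest directed paths, possibly trivial, from $a$ and from $b$ to $T$. Only their last vertices can lie in $Z$. If either path contains the start of the other, it connects $a$ and $b$. Otherwise, if the paths meet, their first meeting point is a collider that is in $Z$ or has a descendant there. If they are disjoint, join their last vertices through a confounder. Each of those vertices is then an endpoint or a collider in $Z$. QED

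**Proof of theorem 1:** The converse assertion is immediate from weak faithfulness. For the rest, we may suppose that all observed variables take values in $[0,1)$ and that randomization is uniform. The distribution function of the randomizing density, altered on a countable set, gives a Borel bijection that achieves this and preserves null sets in both directions. Addition of values is modulo 1.

*Step 1: Messages.* A *message* is an assignment $x_S$, together with its possibly empty domain $S\subseteq V$. Let $C$ be the set of numbers whose decimal digits are all 0 or 1, and fix a Borel injection $e$ from messages into $C$. Its range and its inverse are Borel. Both $C$ and $C-C$ are null, since each is covered by $3^N$ intervals of length $10^{-N}$ for every $N$.

A *view* is a pair $(w,S)$ with $S\subseteq V\setminus\{w\}$. Give each view an independent *seed*, consisting of independent uniform *keys* $K_1,K_2,\dots$ and, independently, the arrival times $\tau_1<\tau_2<\cdots$ of a unit-rate Poisson process. The new confounder $\Omega$ consists of $U$ and all the seeds.

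To *draw from a density $f$ with message $x_S$*, return

$$K_t+e(x_S),\qquad\text{where } t \text{ minimizes } \frac{\tau_t}{f(K_t+e(x_S))}.$$

Take the least minimizer, or $t=1$ if there is none. For fixed $x_S$, the candidates $K_t+e(x_S)$ are independent and uniform. The Poisson functional representation states that the candidate selected by this rule has density $f$ (Li and El Gamal 2018; see also Maddison 2016). Hiding a message by selecting among samples is a device from steganography (Hopper, Langford, and von Ahn 2002).

Since $C-C$ is null, the countably many sets $K+C$, with $K$ ranging over all keys, are almost surely disjoint. Restrict $\Omega$ to this event. *Read* a value $y$ of the variable $w$ as follows. If $y=K+e(x_S)$ for a key $K$ of some view of $w$, read it as the message $x_S$, which is unique. Otherwise read it as the message with domain $\{w\}$ that assigns $y$ to $w$. A drawn value is always read as the message with which it was drawn. Since $C$ is null, any fixed value is almost surely read in the second way.

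*Step 2: Simulating $M$.* Define $Y_{w,S}=Y_{w,S}(x_S,\Omega)$ for all views, recursively in a causal order of $G$. For $i\in\mathrm{pa}_G(w)$ put

$$\xi_i=\begin{cases}x_i,& i\in S,\\ Y_{i,\sigma_G(S,i)},& i\notin S,\end{cases}$$

where the second expression is evaluated at the restriction of $x_S$. Let $Y_{w,S}$ be drawn, using the seed of $(w,S)$ and the message $x_S$, from the density

$$f_{w,S}=p_w(\,\cdot\mid \xi,U).$$

Call a family of views *closed* if it contains every view called on by one of its members. Fix $x_J$. Each view has its own seed, so any closed family of views with domains inside $J$ has, given $U$, the joint density

$$\prod_{(w,S)} f_{w,S}(y_{w,S}).\tag{3}$$

The family of all views with domains inside $J$ is closed.

So is the family $\{(w,\sigma_G(J,w)):w\notin J\}$. For these views, (1) and (2) show that $\xi_i=x_i$ when $i\in J$, and $\xi_i=Y_{i,\sigma_G(J,i)}$ otherwise. For this family, therefore, (3) is exactly the density that $M$ assigns to $V\setminus J$ given $U$ when $J$ is set to $x_J$.

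*Step 3: The basic rival.* Define a model on $\widehat H$ as follows. The variable $w$ reads the values of its parents in $H$, takes the union $x_S$ of their messages, and outputs $Y_{w,S}(x_S,\Omega)$. If the messages conflict or $w\in S$, it outputs 0.

Set any $J$ to any $x_J$. Almost surely, each $j\in J$ is read as the message assigning $x_j$ to $j$. By (1) and induction along $H$, each $w\notin J$ then receives the restriction of $x_J$ to $\sigma_H(J,w)$ and outputs

$$Y_{w,\sigma_H(J,w)},\tag{4}$$

which carries that message onward. By (3), the model has a joint density in every experiment. For $J\in\mathcal I$ we have $\sigma_H=\sigma_G$, so it agrees with $M$ by step 2. This proves the first assertion. Call any model on $\widehat H$ with these two properties a *rival*.

*Step 4: Securing one dependence.* Fix an arbitrary experiment $J$ and a triple $(a,b\mid Z)$ that is linked for $H$ in $J$. For part (i), consider only the triples $(j,w\mid\emptyset)$ in which $j$ is a source of $w$. I show that some rival makes $a$ and $b$ dependent given $Z$ in $J$. Let $T$ be as in the lemma, and put $S_w=\sigma_H(J,w)$ for $w\in T$.

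*Case 1: Some $J_0\in\mathcal I$ is disjoint from $T$ and has $\sigma_H(J_0,w)=S_w$ for all $w\in T$.* Put $S=\bigcup_{w\in T}S_w\subseteq J\cap J_0$ and $Z'=Z\cap(T\cup S)$. By (4), the basic rival gives $T\cup S$ the same distribution in $J$ as in $J_0$, where it agrees with $M$. The triple $(a,b\mid Z')$ lies in $T\cup S$ and is linked for $G$ in $J_0$. It is therefore dependent, by the hypothesis of (i), or by that of (ii) and the lemma. In experiment $J$, the variables in $Z\setminus Z'$ are randomized and jointly independent of $T\cup S$. So the dependence persists given $Z$.

*Case 2: There is no such $J_0$.* Let $r_N(y)=\pm1$ according to the $N$th binary digit of $y$. For every integrable $g$ we have $\int g\,r_N\to0$, since this holds for dyadic step functions, which are dense in $L^1$.

Assign each $v\in\{a,b\}\cap J$ to one $w\in T$ with $v\in S_w$. Let $\chi_w$ be the product of $r_N(x_v)$ over the variables assigned to $w$, and put

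$$h_w(y)=\tfrac12\,\chi_w\Big(r_N(y)-\int r_N\,f_{w,S_w}\Big).$$

Add to $\Omega$ independent random signs $(s_w)_{w\in T}$, distributed uniformly subject to $\prod_w s_w=1$. At each view $(w,S_w)$ with $w\in T$, draw from $f_{w,S_w}(1+s_wh_w)$ instead of $f_{w,S_w}$. This is a probability density, and it is computable from $x_{S_w}$ and $\Omega$. Messages are passed as before.

Every proper subfamily of the signs is independent and fair. Hence averaging over the signs leaves (3) unchanged for a closed family that omits at least one altered view. By the case assumption, the family used by each experiment in $\mathcal I$ omits one. So the altered model is a rival.

In experiment $J$, averaging over the signs multiplies the density (3) of all views with domains inside $J$ by $1+\prod_{w\in T}h_w$. Let $p$ and $p_N$ be the densities of $\{a,b\}\cup Z$ in this experiment under the basic and the altered rival. Put

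$$R_N=\prod_{v\in T\cup\{a,b\}}r_N(x_v),\qquad c=2^{-|T|}.$$

The integrals in the $h_w$ are bounded and tend to zero pointwise. Dominated convergence gives

$$\|p_N-p\,(1+cR_N)\|_1\to0.\tag{5}$$

The integral of $pR_N$ over $x_a$ tends to zero in $L^1$, again by dominated convergence, and so does its integral over $x_b$. Thus the margins of $p_N$ that omit $a$ or $b$ converge in $L^1$ to those of $p$.

Suppose that $a$ and $b$ were independent given $Z$ for every $N$, so that almost everywhere

$$p_N(x_a,x_b,x_Z)\,p_N(x_Z)=p_N(x_a,x_Z)\,p_N(x_b,x_Z).\tag{6}$$

Pass to a subsequence along which the three margins and the difference in (5) converge almost everywhere. By (6), $p_N$ converges almost everywhere on $\{p>0\}$. Hence so does $R_N$. But under Lebesgue measure the $R_N$ are independent fair signs, so a subsequence of them converges only on a null set. This contradiction shows that some $N$ gives the required dependence.

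*Step 5: Securing all dependences.* Take one rival for each of the finitely many required dependences, and let the confounder select among them with probabilities $\lambda$. The result is a rival whose experimental densities are linear in $\lambda$. For each required dependence, the difference between the two sides of (6) is a quadratic polynomial in $\lambda$, with functions as coefficients. It is nonzero, modulo null sets, at one vertex of the simplex, so it vanishes only for a null set of $\lambda$. As in Meek's (1995) argument for discrete networks, almost every $\lambda$ gives all the dependences at once. This proves (i). It also proves (ii), since every d-connected triple is linked. QED

**Corollary:** For every $\varepsilon>0$, some model on $\widehat H$ with a finite confounder and strictly positive densities is within $\varepsilon$ of $M'$ in total variation in every experiment. If $M'$ is faithful, or weakly faithful, this model can be chosen to be so too.

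**Proof:** Code $\Omega$ as a point of $[0,1)$. Each mechanism of $M'$ is a Borel function of $\Omega$ and the parents. Fix $\eta>0$. Choose $N$ so that averaging any of the experimental densities over a grid of dyadic boxes with sides at most $2^{-N}$ changes it by at most $\eta$ in total variation.

Treat the variables in reverse causal order. At $w$, choose $d_w\ge N$ so that its children consult only its first $d_w$ binary digits. Approximate those digits by a function of finitely many digits of $\Omega$ and the parents, with error probability at most $\eta$ under $M'$ in each experiment that leaves $w$ free. This is possible because finite unions of cylinder sets approximate Borel sets under any finite measure, in particular under the sum of the experimental laws. Draw the remaining digits of $w$ uniformly.

Couple the two models by using the same $\Omega$ and the same randomized values. All leading digits agree except with probability $n\eta$, and the new distribution is uniform within each box of the grid. Finally, mix each mechanism with the uniform density with weight $\eta$. The total distance is at most $(2n+1)\eta$.

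Identity (6) passes to $L^1$ limits along almost everywhere convergent subsequences (compare Lauritzen 2024). So each of the finitely many dependences of $M'$ survives when $\eta$ is small. QED

## Appendix B

Say that $\mathcal I$ *identifies* $G$ if no other acyclic graph has the same sources in all $J\in\mathcal I$. A *procedure* chooses experiments, possibly adaptively and at random. For each one it is told the distribution under every setting of the intervened variables. It is *correct* if, for every faithful model, it returns the graph with probability one.

Let $M$ be faithful with densities, and suppose it is fully confounded or has a complete graph. Then, with probability one, the experiments that a correct procedure performs on $M$ identify its graph $G$. Otherwise, for some fixed $\mathcal I$ that does not identify $G$, the procedure would with positive probability perform exactly $\mathcal I$ and return $G$. It would do the same on the faithful rival given by theorem 1(ii), and be wrong. By theorem 1(i), the same conclusion holds for every weakly faithful $M$ with densities if the procedure must be correct for all weakly faithful models. The lower bounds in section 2 therefore follow from the next theorem. Logarithms are to base 2.

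**Theorem 2:**

(a) $\mathcal I$ identifies $G$ if and only if the following holds for all distinct $i,w$ such that $w$ is not an ancestor of $i$. If $G'$ is $G$ with the edge $i\to w$ deleted, should it be present, then some $J\in\mathcal I$ has $w\notin J$ and $\sigma_{G'}(J,i)\not\subseteq\sigma_{G'}(J,w)$.

(b) Let $G$ be complete with order $x_1,\dots,x_n$. Then $\mathcal I$ identifies $G$ if and only if, for each $i\ge2$, some $J\in\mathcal I$ contains $x_1,\dots,x_{i-1}$ and omits $x_i$. If $\mathcal I$ consists of all experiments of size at most $k$, where $1\le k<n$, then the graphs with the same sources as $G$ are exactly its subgraphs that contain every edge $x_i\to x_l$ with $l-i\le k$.

(c) Let $G$ be uniformly distributed over the graphs compatible with a fixed order. With probability tending to one, every $\mathcal I$ that identifies $G$ has at least $(1-o(1))\,n/(2\log n)$ members. There is a procedure, correct for all weakly faithful models, that with probability tending to one uses at most $(1+o(1))\,n/(2\log n)$ experiments on every weakly faithful model with graph $G$.

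**Proof of (a):** By (1), adding an edge $i\to w$ without creating a cycle preserves all sources in $J$ exactly when $w\in J$ or $\sigma(J,i)\subseteq\sigma(J,w)$. The stated condition thus says that no such addition, and no deletion of a single edge, preserves the sources throughout $\mathcal I$. It is clearly necessary.

Suppose it holds, and let $H$ have the same sources as $G$. I claim that for each edge $a\to b$ of $G$, $a$ is an ancestor of $b$ in $H$. If not, every $J\in\mathcal I$ that omits $b$ also omits $a$. For each parent $v$ of $a$ in $G$ and each such $J$, we then have $\sigma(J,v)\subseteq\sigma(J,a)\subseteq\sigma(J,b)$. Adding $v\to b$ would preserve the sources, so that edge is already in $G$. But then (1) shows that deleting $a\to b$ preserves the sources, a contradiction.

Hence $G\cup H$ is acyclic. By (1) for $H$, adding any edge of $H$ to $G$ preserves the sources, so $H\subseteq G$. Sources can only grow when edges are added, so deleting an edge of $G$ that is not in $H$ would also preserve them. Thus $H=G$.

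**Proof of (b):** Suppose no experiment of the stated kind exists for $x_i$. Then whenever $x_1\in J$ and $x_i\notin J$, some intermediate $x_l$ is free, and the path $x_1\to x_l\to x_i$ makes $x_1$ a source of $x_i$. Every other source relation is witnessed by an edge other than $x_1\to x_i$, so this edge can be deleted. Conversely, the stated experiment detects the deletion of any edge into $x_i$, and no edge can be added to $G$. So (a) applies.

These $n-1$ experiments are distinct, and all contain $x_1$ and differ from $V$. If a deterministic procedure begins with $J_1\ne V$, choose an order with $x_1\notin J_1$. If $J_1=V$, choose any order. In either case it needs $n$ experiments.

For the second assertion, single interventions exclude every edge that runs against the order. If $l-i\le k$, the experiment $\{x_i,\dots,x_{l-1}\}$ then forces the edge $x_i\to x_l$. Conversely, suppose these edges are present, $|J|\le k$, $x_i\in J$, and $x_l\notin J$ with $l>i$. Go from $x_i$ to $x_l$ through all the free variables between them. Each step skips at most $k-1$ variables, so it follows an edge. There are $\binom{n-k}{2}$ optional edges.

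**Proof of (c), lower bound:** Fix $\varepsilon>0$ and put

$$m=\lfloor\sqrt n\rfloor,\quad t=\lceil3\log\log n\rceil,\quad L=\lceil10\log n\rceil,\quad s=\lceil(2+\varepsilon)\log n\rceil.$$

Let $A$ consist of the first $m$ variables and $B$ of the rest. With probability tending to one, $G$ has three properties.

(R1) Each $w\in B$ has $(1+o(1))m/2$ parents in $A$. Given any $t$ other members of $B$, at most $m/\log^3n$ of these parents have no child among them. The latter count is binomial with mean between $m/(4\log^3n)$ and $m/(2\log^3n)$, so both statements follow from the Chernoff bound and a union bound over at most $n^{t+1}$ choices.

(R2) Any $s$ variables span more than $ts$ edges. The expected number of exceptions is at most $n^ss^{2ts}2^{-s(s-1)/2}$, which tends to zero.

(R3) Given $F\subseteq B$ of size $L$, distinct $i_1,\dots,i_L\in A$, and distinct $w_1,\dots,w_L$ later than all of $F$, there are $r$ and $f\in F$ with $i_r\to f\to w_r$. The expected number of exceptions is at most $n^{3L}(3/4)^{L^2}$, which tends to zero.

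Fix an experiment $J$ and put $W=B\setminus J$. Call an edge $i\to w$ from $A$ to $B$ *exposed* if $w\in W$ and there is no $f\in W$ with $i\to f\to w$. Deleting an unexposed edge changes no source in $J$. So a set of experiments that identifies $G$ must expose all $(1+o(1))nm/2$ edges from $A$ to $B$.

Call $w\in W$ *light* if it has fewer than $t$ parents in $W$, and *heavy* otherwise. By (R2) there are fewer than $s$ light variables, and by (R1) they receive at most $(1+o(1))sm/2$ exposed edges. By (R1), each heavy variable receives at most $m/\log^3n$. The heavy variables among the first $L$ members of $W$ therefore receive $o(m)$ in total.

By (R3), the exposed edges into the remaining heavy variables contain no matching of size $L$. So the fewer than $2L$ endpoints of a maximal matching meet them all. A heavy endpoint meets at most $m/\log^3n$ of them. An endpoint $i\in A$ meets fewer than $s$, by (R2), because the heads of the exposed edges out of $i$ are pairwise nonadjacent. These edges also number $o(m)$.

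Each experiment thus exposes at most $(1+o(1))sm/2$ edges, and at least $(1-o(1))n/s$ experiments are needed. Since $\varepsilon$ was arbitrary, the lower bound follows.

**Proof of (c), upper bound:** Under weak faithfulness each experiment reveals its sources. Proceed in three stages.

First find a causal order, as in Kocaoglu et al. (2017). Label the variables with distinct binary strings of length $\lceil\log n\rceil$. For each position and each digit, intervene on the variables with that digit in that position. Every edge appears as a source relation in one of these $2\lceil\log n\rceil$ experiments, and every source relation is ancestral. So any order extending these relations is a causal order.

Next cut this order into consecutive blocks of size $b=\lceil n/\log^2n\rceil$, the last possibly smaller. For $r=1,\dots,b$, intervene on all variables except the $r$th member of each block. A directed path between two members of a block stays inside the block. These $b$ experiments therefore reveal all edges within blocks.

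Finally, partition each block into as few sets without internal edges as possible. For each such set $W$, intervene on $V\setminus W$. The sources of each $w\in W$ are now exactly its parents, so the procedure is correct. (I do not claim that it is computationally efficient.)

To count the sets, I use the following theorem of Bollobás (1988; see also Alon and Spencer 2016, sec. 7.3). There is a function $k(N)\sim2\log N$ such that a uniformly random graph on $N$ vertices lacks $k(N)$ pairwise nonadjacent vertices with probability at most $\exp(-N^{2-o(1)})$. Take $N=\lceil n/\log^4n\rceil$. By a union bound over at most $2^n$ sets, with probability tending to one every $N$ variables include $k(N)\sim2\log n$ pairwise nonadjacent ones. Remove such sets from each block until fewer than $N$ variables remain, and treat those as singletons. Altogether this gives at most $n/k(N)+O(n/\log^2n)$ sets. The first two stages use $O(n/\log^2n)$ experiments. QED

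## Appendix C

Here the observed variables take the values $\pm1$ and are randomized by fair coins. A parameterization is a collection of conditional probability tables.

**Theorem 3:** Fix an acyclic graph $G$ and a set of experiments $\mathcal I$, and give the confounder of $\widehat G$ a fixed number of states, at least $4^n$. There is a nonempty open set of parameterizations of $\widehat G$ in which almost every member $M$ is faithful and has the following property. For every acyclic $H$ with the same sources as $G$ in $\mathcal I$, some faithful, strictly positive parameterization of $\widehat H$ with a finite confounder agrees with $M$ on $\mathcal I$.

**Proof:** I expand around the uniform distribution, as Evans (2018) does for observational margins. Represent a model by the array $Q=(Q_J(x))$, where $Q_J(x)$ is the probability of $x_{V\setminus J}$ when $J$ is set to $x_J$. For an acyclic graph $D$, the arrays of models on $\widehat D$ form a polytope $\Pi_D$, the convex hull of the arrays of deterministic unconfounded models. Let $\pi$ restrict arrays to $J\in\mathcal I$.

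*Step 1: The affine hull of $\Pi_D$.* Write $x^S=\prod_{v\in S}x_v$ and $Q^0_J=2^{-|V\setminus J|}$. Let $\mathrm{pa}(A)$ be the union of the parent sets in $D$ of the members of $A$. Call a nonempty $A$ *admissible for $S$* if

$$A\setminus\mathrm{pa}(A)\subseteq S\subseteq A\cup\mathrm{pa}(A),$$

and in that case put

$$E^{A,S}_J(x)=Q^0_J\,\mathbf 1[A\cap J=\emptyset]\,x^S.$$

Write the mechanism of $w$ as $(1+x_wg_w)/2$, where $g_w\in[-1,1]$ depends on the parents and the confounder. Then

$$Q_J(x)=Q^0_J\sum_{A\subseteq V\setminus J}x^A\;\mathbb E\prod_{w\in A}g_w .$$

The expectation is a linear combination of monomials $x^F$ with $F\subseteq\mathrm{pa}(A)$. For nonempty $A$, the products $x^Ax^F$ are exactly the $x^S$ for which $A$ is admissible. So $Q-Q^0$ lies in the span of the $E^{A,S}$.

Conversely, given $A$ and $F$, partition $F$ into sets $F_w\subseteq\mathrm{pa}(w)$ for $w\in A$. Take $g_w=s_wx^{F_w}$ on $A$ and $g_w=0$ elsewhere, with signs $s_w$ distributed uniformly subject to a prescribed product. This realizes both $Q^0+E^{A,S}$ and $Q^0-E^{A,S}$. Hence the affine hull of $\Pi_D$ is $Q^0$ plus the span of the $E^{A,S}$, and $Q^0$ is in the relative interior of $\Pi_D$.

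*Step 2: The affine hull of $\pi(\Pi_D)$ depends only on the sources.* Fix $S$. It suffices to show this for the span of the vectors $(\mathbf 1[A\cap J=\emptyset])_{J\in\mathcal I}$ with $A$ admissible for $S$. For each $J$ put

$$T_J=S\setminus J,\qquad B_J=\bigcup_{w\in T_J}\sigma_D(J,w).$$

Call $J$ *live* if $T_J\ne\emptyset$ and $S\subseteq T_J\cup B_J$. Let $A_J$ be the set of variables with a directed path, possibly trivial, to $T_J$ that avoids $J$. Then $T_J=S\cap A_J$ and $B_J=\mathrm{pa}(A_J)\setminus A_J$. Also, a directed path to $T_J$ avoids $J$ exactly when it avoids $B_J$. So $A_J$ and the pair $(T_J,B_J)$ determine each other.

Every member of an admissible $A$ has a directed path within $A$ to a member of $S$. Hence $A\cap J=\emptyset$ exactly when $A\subseteq A_J$, and this can occur only if $J$ is live. If $J$ is live, $A_J$ is itself admissible.

Thus the vectors vanish at experiments that are not live, and depend on a live $J$ only through $A_J$. They span all vectors with these two properties, since the inclusion matrix of the distinct live sets $A_J$, ordered by size, is triangular with unit diagonal. Both liveness and equality of the pairs $(T_J,B_J)$ depend only on the sources, as required.

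It follows that the polytopes $\pi(\Pi_H)$, for the finitely many $H$ with the same sources as $G$, have a common affine hull. Their relative interiors all contain $\pi(Q^0)$. Let $O$ be the intersection of these relative interiors.

*Step 3: Faithfulness and measure.* Take a triple $(a,b\mid Z)$ that is linked for $D$ in an arbitrary experiment $J$. Let $T$ be as in appendix A, and put $S=T\cup\{a,b\}$. Then $J$ is live for $S$. The array $Q^0+E^{A_J,S}$ gives this experiment the joint distribution $2^{-n}(1+x^S)$, in which $a$ and $b$ are dependent given $Z$. Conditional independence is a polynomial condition on $Q$, so the unfaithful arrays form a null subset of $\Pi_D$.

A linear map takes the relative interior of a polytope onto the relative interior of its image. By Fubini's theorem, almost every point of $O$ is therefore the image of a faithful array in the relative interior of $\Pi_H$, for each of our graphs $H$. Such an array has a strictly positive parameterization with a finite confounder. Indeed, the arrays that have one form a convex dense subset of $\Pi_H$, which must contain its relative interior.

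Finally, let $\phi$ send a parameterization of $\widehat G$ to its array. This map is polynomial. By Carathéodory's theorem it is onto $\Pi_G$, whose dimension is less than $4^n$. By Sard's theorem, $\phi$ and $\pi\circ\phi$ each have a differential that is surjective onto the directions of the corresponding affine hull at some point, and hence at almost every point. So under both maps the preimages of null sets are null. The set $(\pi\circ\phi)^{-1}(O)$ is open and contains the parameterization in which all tables are uniform. Almost every member of it is faithful and has the required rivals. QED

## REFERENCES

Addanki, Raghavendra, Shiva Kasiviswanathan, Andrew McGregor, and Cameron Musco. 2020. "Efficient Intervention Design for Causal Discovery with Latents." *Proceedings of Machine Learning Research* 119:63–73.

Alon, Noga, and Joel H. Spencer. 2016. *The Probabilistic Method*. 4th ed. Hoboken, NJ: Wiley.

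Bollobás, Béla. 1988. "The Chromatic Number of Random Graphs." *Combinatorica* 8:49–55.

Bonet, Blai. 2001. "Instrumentality Tests Revisited." In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 48–55.

Eberhardt, Frederick. 2013. "Experimental Indistinguishability of Causal Structures." *Philosophy of Science* 80:684–96.

Eberhardt, Frederick, Patrik O. Hoyer, and Richard Scheines. 2010. "Combining Experiments to Discover Linear Cyclic Models with Latent Variables." In *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*.

Evans, Robin J. 2018. "Margins of Discrete Bayesian Networks." *Annals of Statistics* 46:2623–56.

Gunsilius, Florian F. 2021. "Nontestability of Instrument Validity under Continuous Treatments." *Biometrika* 108:989–95.

Hopper, Nicholas J., John Langford, and Luis von Ahn. 2002. "Provably Secure Steganography." In *Advances in Cryptology: CRYPTO 2002*, 77–92.

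Kocaoglu, Murat, Karthikeyan Shanmugam, and Elias Bareinboim. 2017. "Experimental Design for Learning Causal Graphs with Latent Variables." In *Advances in Neural Information Processing Systems* 30, 7018–28.

Lauritzen, Steffen. 2024. "Total Variation Convergence Preserves Conditional Independence." *Statistics and Probability Letters* 214.

Li, Cheuk Ting, and Abbas El Gamal. 2018. "Strong Functional Representation Lemma and Applications to Coding Theorems." *IEEE Transactions on Information Theory* 64:6967–78.

Maddison, Chris J. 2016. "A Poisson Process Model for Monte Carlo." arXiv:1602.05986.

Mazaheri, Bijan, Jiaqi Zhang, and Caroline Uhler. 2026. "Relaxing Faithfulness with Intervention-Only Causal Discovery." arXiv:2607.11816.

Meek, Christopher. 1995. "Strong Completeness and Faithfulness in Bayesian Networks." In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 411–18.

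Pearl, Judea. 1995. "On the Testability of Causal Models with Latent and Instrumental Variables." In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 435–43.

Pearl, Judea. 2000. *Causality*. Cambridge: Cambridge University Press.

Spirtes, Peter, Clark Glymour, and Richard Scheines. 2000. *Causation, Prediction, and Search*. 2nd ed. Cambridge, MA: MIT Press.

Woodward, James. 2003. *Making Things Happen*. Oxford: Oxford University Press.

Xu, Haijie, and Chen Zhang. 2025. "Design of Experiment for Discovering Directed Mixed Graph." arXiv:2509.01887.

Zhou, Zihan, Muhammad Qasim Elahi, and Murat Kocaoglu. 2025. "Characterization and Learning of Causal Graphs from Hard Interventions." arXiv:2505.01037.
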